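# Competitive Retrieval: Playing for the Median Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple-queries ranking game of Nachimovsky et al., $n$ publishers split the emphasis of their documents among $m$ queries, and each is paid for the queries she wins. The participants in the accompanying experiments were paid differently: by the reciprocal of their *median* rank. We ask when this reward admits a pure Nash equilibrium. We answer for all $n\ge2$ and all odd $m\ge3$, when the ranker is continuous, single peaked with peak above $1/2$, and lowest at zero emphasis. If ties are broken uniformly at random, independently across queries, an equilibrium exists iff $n\ge m$. If ties follow a fixed order of the documents, an equilibrium exists iff $n \bmod m$ is zero or odd. For the remaining residues, no deterministic tie-breaking rule admits one. Five publishers and three queries, the format of the experiments, is such a case.

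## 1 Introduction

Publishers on the Web edit their documents in order to be ranked higher. A basic question about the resulting competition is whether it can come to rest, that is, whether there is a corpus that no publisher wishes to change.

Nachimovsky, Tennenholtz, Raiber and Kurland [1] studied this question for publishers who target several queries. In their game, $n$ publishers divide the emphasis of a document among $m$ queries, and the ranker's score peaks at emphasis $p$. A publisher's utility is the number of queries for which she is ranked first. For $p>1/2$, their characterization says that a pure equilibrium exists iff $n\ge m$.

The same paper reports ranking competitions in which students were paid the reciprocal of their median rank across the queries. This reward is not a sum over queries. It ignores almost half of them, and among the others only the worst rank counts. One participant observed, in a prompt quoted in [1], that it is enough to work on two queries out of three. To our knowledge, the game with this reward has not been analyzed. We ask when it has a pure equilibrium.

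The answer depends on how ties are broken. For odd $m\ge3$ and $p>1/2$, a range that includes strictly increasing rankers, and under the regularity assumptions of Section 3.1, it is as follows.

| Reward | Ties | A pure equilibrium exists iff |
|---|---|---|
| Number of wins [1] | split evenly | $n\ge m$ |
| Reciprocal median rank | uniform, independent across queries | $n\ge m$ |
| Reciprocal median rank | fixed order of documents | $n\bmod m$ is zero or odd |

Under a fixed order, then, the condition is periodic in $n$, and no amount of competition guarantees stability. The first two rows agree for no structural reason that we can see. Our proof rests on a numerical property of the reciprocal, and the threshold fails for steeper rewards.

The paper makes the following contributions.

- For every reward that strictly decreases in the $t$-th best rank, and for all $n,m,t,p$, we characterize when some deterministic tie-breaking rule admits a pure equilibrium. For $p>1/2$, a fixed order does so whenever any deterministic rule does.
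- For the reciprocal median rank with odd $m\ge3$ and $p>1/2$, we characterize existence under independent uniform tie-breaking.
- In that same setting, we show that under a fixed order one static document, never ranked first, suffices to restore an equilibrium.

## 2 Related Work

The closest work is [1], from which we take the documents, the ranker and the reward. Its equilibria spread equal emphases over the queries as evenly as possible, and our constructions start from that idea. Nachimovsky and Tennenholtz [2] showed that at most $n$ static documents stabilize the game of [1]. Both analyses count first places. Stability has also been studied for a single query [3] and under results diversification [4].

As noted in [2], these ranking games are Colonel Blotto games [5]. Myerson [6] studied multi-candidate versions with rank-scoring rules and budgets that hold in expectation. Boix-Adserà et al. [7] constructed mixed equilibria with hard budgets. Recent work [8, 9] shows that tie-breaking affects the complexity of discrete multiplayer Blotto games. In [6–9], scores add up over battlefields.

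Majority and other count-dependent objectives are not additive, and have been studied for two players [10, 11]. With $n=2$ our median game is a majority game, and Lemma 1 below extends the familiar argument of outbidding the opponent on the cheapest majority. The median in Private Blotto [12] is taken within a battlefield, whereas ours is taken across battlefields.

Letting the tie-breaking rule depend on the profile, as Theorem 2 does, follows Simon and Zame [13]. Lemma 3 is an elementary tail bound in the spirit of Hoeffding [14], and we prove it directly.

## 3 Game Theoretic Analysis

### 3.1 Game Definition

There are $n\ge2$ players and $m$ queries $q_1,\dots,q_m$. Player $i$ writes a document $d_i=(d_i^1,\dots,d_i^m)$, whose nonnegative emphases sum to at most $1$. Its score for $q_j$ is $f(d_i^j)$.

We assume that $f$ is continuous, strictly increasing on $[0,p]$ and nonincreasing on $[p,1]$, where $0<p\le1$, and that $f(1)\ge f(0)$. Every emphasis above $p$ then has the same score as some emphasis in $[0,p]$. We may therefore restrict emphases to $[0,p]$ and rank documents by emphasis.

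We consider the following ways to break ties.

- A **deterministic rule** is any map from the matrix of scores to $m$ rankings consistent with the scores.
- The **priority rule** is the deterministic rule that favors the player with the smaller index.
- The **random rule** orders tied documents uniformly at random, independently across queries.

Fix $1\le t\le m$, and let $R_i$ be the $t$-th best of the $m$ ranks of player $i$. In the game $G=\langle n,m,p,t\rangle$, her **utility** is $U_i=\mathbb E[1/R_i]$. The **median game** is the case $m=2t-1\ge3$. An **equilibrium** is a profile of documents at which no player can strictly increase her utility by changing her document. We consider pure strategies only.

Let $N_i(r)$ be the number of queries for which the rank of player $i$ is at most $r$. Then $R_i\le r$ iff $N_i(r)\ge t$, and for $r\le n$,

$$\sum_i N_i(r)=rm. \tag{1}$$

Since $1/k=\sum_{r\ge k}\frac1{r(r+1)}$, every integer $h\ge1$ satisfies

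$$U_i-\frac1h=\sum_{r<h}\frac{\Pr(R_i\le r)}{r(r+1)}-\sum_{r\ge h}\frac{\Pr(R_i>r)}{r(r+1)}. \tag{2}$$

The players other than $i$ are her **rivals**. For $1\le r<n$, the **price** $c_i^j(r)$ is the $r$-th largest emphasis of her rivals on $q_j$. An emphasis above the price guarantees rank at most $r$, and an emphasis below it rules this out. A **cheapest set** is a set of $t$ queries of minimum total price. We denote this minimum by $C_i(r)$.

**Lemma 1.** *At every profile the following hold.*

1. *$C_i(r)\le \frac{t(n-1)}{rm}$.*
2. *If $C_i(r)<1$ and at most $m-t$ of the prices $c_i^j(r)$ equal $p$, then player $i$ has a document that guarantees $R_i\le r$.*
3. *Suppose that $C_i(r)\ge1$ and that a document $d$ satisfies $d^j\ge c_i^j(r)$ on a set $T$ of $t$ queries. Then $C_i(r)=1$, $T$ is a cheapest set, $d^j=c_i^j(r)$ on $T$, and $d^j=0<c_i^j(r)$ outside $T$.*

*Proof.* The rivals spend at least $r\,c_i^j(r)$ on $q_j$ and at most $n-1$ in total, which gives part 1. For part 2, the prices in a cheapest set are below $p$, and she can slightly exceed all of them. For part 3, equality must hold throughout $1\ge\sum_Td^j\ge\sum_Tc_i^j(r)\ge C_i(r)\ge1$. Every price outside $T$ is then at least $1/t$. ∎

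In most of our constructions, each player puts the same emphasis $w$ on $t$ queries and zero elsewhere. We say that she **occupies** these queries. The **load** of a query is its number of occupants. In the **cyclic assignment**, player 1 occupies the first $t$ queries, player 2 the next $t$, and so on cyclically. After each player, the loads differ by at most one.

### 3.2 Deterministic Tie-Breaking

Under a deterministic rule only the order of the rewards matters. The results of this subsection therefore hold for every strictly decreasing function of $R_i$.

Call $G$ **critical** if $0<(nt\bmod m)<t$. Equivalently, some multiple of $m$ lies strictly between $(n-1)t$ and $nt$.

**Theorem 1.** *If $G$ is not critical, or if $p\le1/t$, then $G$ has an equilibrium under the priority rule.*

*Proof.* Let $w=\min\{p,1/t\}$ and $r_i=\lceil it/m\rceil$. The predecessors of $i$ are the players $1,\dots,i-1$. We construct an assignment with three properties for every $i$.

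- **(A)** Each query that $i$ occupies is occupied by at most $r_i-1$ of her predecessors.
- **(B)** Fewer than $t$ queries are occupied by at most $r_i-2$ of her predecessors.
- **(C)** If $p>1/t$, then every query is occupied by at least $r_i-1$ of her rivals.

Such an assignment is an equilibrium. By (A), $R_i\le r_i$. To improve, player $i$ needs rank at most $r_i-1$ on $t$ queries. By (B), one of these requires emphasis above $w$, which is impossible if $p\le1/t$. If $p>1/t$, then by (C) each of the others requires emphasis at least $w=1/t$, so the total exceeds $1$.

Start with the cyclic assignment. After $i$ players all loads are at most $r_i$, which gives (A). If (B) failed, then after $i-1$ players $t$ loads would be at most $r_i-2$ and all loads at most $r_i-1$. This gives $(i-1)t\le(r_i-1)m-t$, contrary to the definition of $r_i$.

It remains to arrange (C) when $G$ is not critical. Put

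$$H=r_n,\qquad \nu=\lfloor (H-1)m/t\rfloor,\qquad z=(H-1)m-\nu t<t .$$

Then $r_i<H$ iff $i\le\nu$. For these players, (C) holds whenever all final loads are at least $H-1$. After the first $\nu$ players, a set $Z$ of $z$ queries has load $H-2$, and all other queries have load $H-1$. If $z=0$, then (C) holds for everyone.

Suppose that $z>0$. Since $G$ is not critical, $(H-1)m\le(n-1)t$, and hence $\nu\le n-2$. Reassign the players after $\nu$. Players $\nu+1$ and $\nu+2$ both occupy all of $Z$. The number of places still to be assigned is

$$(n-\nu)t-2z=nt-(H-1)m-z\le m-z,$$

so they can be put on distinct queries outside $Z$.

All loads are now $H-1$ or $H$. For $i>\nu$ this gives (A), and $z<t$ gives (B). Finally, at least one of $\nu+1,\nu+2$ is a rival of $i$, which gives (C). ∎

Critical games are stable only for small peaks, whatever deterministic rule the search engine chooses.

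**Theorem 2.** *Let $G$ be critical, and put*

$$h=\Big\lfloor \frac{nt}m\Big\rfloor,\qquad K=\Big\lceil \frac{h(m-t+1)}{n-1}\Big\rceil .$$

*Then $K\ge2$, and $G$ has an equilibrium under some deterministic rule iff $p\le1/K$.*

*Proof.* We have $(n-1)t<hm<nt$, so $1\le h\le n-1$. Since $t(m-t+1)\ge m$, we also have $h(m-t+1)\ge hm/t>n-1$. Hence $K\ge2$.

Let $p>1/K$, and consider any profile and any deterministic rule. By (1), some player $i$ has $N_i(h)<t$, that is, $R_i>h$. By Lemma 1(1), $C_i(h)<1$. A document has at most $K-1$ emphases equal to $p$, and $(n-1)(K-1)<h(m-t+1)$. So at most $m-t$ of the prices $c_i^j(h)$ equal $p$. By Lemma 1(2), player $i$ can improve.

Now let $p\le1/K$, and let $B$ consist of the first $m-t+1$ queries. List $q_1,\dots,q_m$ with each query repeated $h$ consecutive times, and deal the list cyclically to players $1,\dots,n-1$. Each query gets $h$ distinct owners. Each of these players owns at least $t$ queries, of which at most $K$ are in $B$. She puts emphasis $p$ on the queries she owns in $B$ and zero elsewhere. Player $n$ writes the zero document.

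At this profile, let the rule rank the owners of each query first and player $n$ next. After a unilateral change, let the changed document lose all ties. Then $R_i\le h$ for $i<n$, and $R_n=h+1$. Every set of $t$ queries meets $B$. On a query in $B$, a deviator is ranked below at least $h-1$ owners, and below $h$ owners if she is player $n$. So nobody can improve. ∎

**Corollary 1.** *Consider the median game with $p>1/2$. If $n\bmod m$ is zero or odd, there is an equilibrium under the priority rule. Otherwise, there is no equilibrium under any deterministic rule. In that case, adding one static document of lowest priority yields an equilibrium under the priority rule in which this document is never ranked first.*

*Proof.* Let $\rho=n\bmod m$. As $2t\equiv1\pmod m$, the residue $nt\bmod m$ is $\rho/2<t$ for even $\rho$, and $(\rho+m)/2\ge t$ for odd $\rho$. So the game is critical iff $\rho$ is even and nonzero, and Theorems 1 and 2 apply.

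If the game with $n$ players is critical, then the game with $n+1$ players is not. Take its equilibrium from Theorem 1 and freeze the last document. Since $r_{n+1}\ge2$, property (C) shows that this document is never first. ∎

### 3.3 Random Tie-Breaking

Throughout this subsection we consider the median game under the random rule. A tied player now faces a lottery, which she may prefer to any rank that she can guarantee. The counting argument of Theorem 2 therefore no longer suffices.

The value of such lotteries is governed by

$$S(h)=\sum_{r=1}^h\frac{h(h+1)}{r(r+1)}\Big(\frac rh\Big)^t .$$

The next two lemmas are proved in Appendix A.

**Lemma 2.** *For every $h\ge1$, $S(h)\ge h/t+1/2$. If $h<t$, then $S(h)<\sqrt e$.*

**Lemma 3.** *Let $X$ be a finite sum of independent Bernoulli variables. Let $Y$ be a bounded nonnegative integer variable independent of $X$. Then*

$$\Pr(X>Y)\ge\big(e^{\mathbb EX-\mathbb EY}-1\big)\Pr(X=0).$$

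We begin with the case of many players.

**Theorem 3.** *If $n\ge m$ and $p\ge1/t$, then the median game has an equilibrium under the random rule.*

*Proof.* Let $w=1/t$ and $L=\lfloor nt/m\rfloor\ge t$. We use an assignment in which every query is *light* (load $L$) or *heavy* (load $L+1$). We require that the number $x$ of heavy queries occupied by any player satisfy

$$x=t\quad\text{or}\quad x\le L-t+1. \tag{3}$$

Such an assignment exists.

- If $n\ge2m$, then $L\ge2t$, and the cyclic assignment works.
- If $n=m+2\delta<2m$ is odd, then $nt=(t+\delta)m+\delta$. The cyclic assignment has only $\delta=L-t$ heavy queries.
- If $n<2m$ is even, then $L=n/2$. Let $L$ players occupy the same $m-L$ queries. Each of them needs $L-t+1$ more queries, and each of the other $L$ players needs $t$. Assign these $L(L+1)$ places cyclically over the remaining $L$ queries, which become the heavy ones.

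Fix a player and let $\theta=L/(L+1)$. She has $R\le L+1$ surely, and $\Pr(R\le r)=\theta^x(r/L)^t$ for $r\le L$. Thus

$$U=\frac1{L+1}+\frac{\theta^xS(L)}{L(L+1)}.$$

If $x<t$, then (3) and Lemma 2 give

$$\theta^{-x}\le\prod_{k=t}^L\Big(1+\frac1k\Big)=\frac{L+1}t\le S(L),$$

so $U\ge1/L$.

Suppose that she deviates to a document with fewer than $t$ emphases of at least $1/t$. Among any $t$ queries, there is one on which she is below all rival occupants. Hence $R\ge L$, and $R\ge L+1$ if $x=t$. She does not gain.

Any other deviation occupies exactly $t$ queries. Suppose that it abandons $v$ of her light queries. Then $x+v\le t$ of the queries she now occupies have at least $L$ rival occupants, and the rest have $L-1$. On an abandoned light query her rank is uniform on $\{L,\dots,n\}$. On every other query that she does not occupy, it exceeds $L$.

For $r<L$ we get $\Pr(R\le r)\le\theta^{x+v}(r/L)^t$, which is no more than before. Also $\Pr(R\le L)\le\Pr(X\le Y)$, for independent variables $X\sim\mathrm{Bin}(x+v,1-\theta)$ and $Y\sim\mathrm{Bin}\big(v,\frac1{n-L+1}\big)$. Since $n-L+1\ge n(t-1)/m+1\ge t$,

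$$\Pr(X\le Y)=\sum_k\Pr(X=k)\Pr(Y\ge k)\le\sum_k\theta^{x+v}\Big(\frac tL\Big)^k\binom vk t^{-k}=\theta^x .$$

So no probability $\Pr(R\le r)$ increases, and she does not gain. ∎

To treat $n<m$, put $u=\lfloor n/2\rfloor$, so that $1\le u<t$. Call player $i$ **strong** if $C_i(u)<1$, and **weak** otherwise. The main step bounds the risk that a strong player accepts in equilibrium.

**Lemma 4.** *Let $n<m$ and $p>1/2$. In an equilibrium, every strong player $i$ has $\mathbb EN_i(u)>m/2$.*

*Proof.* Let $h\le u$ be the least index with $C_i(h)<1$.

Suppose first that at least $t$ of the prices $c_i^j(h)$ equal $p$. A document has at most one emphasis equal to $p$, so $ht\le n-1\le2t-3$. Hence $h=1$, $t\ge3$, $n\ge4$ and $u\ge2$. As $C_i(1)<1<2p$, exactly $t-1$ prices are below $p$. As $n-1<2t$, some query has exactly one rival at the peak.

By matching that rival and slightly exceeding the $t-1$ low prices, player $i$ gets utility $3/4$. In the equilibrium, $R_i=1$ requires her to win a tie on her only query with emphasis $p$, so $\Pr(R_i=1)\le1/2$. Thus $U_i\ge3/4$ forces $R_i\le2\le u$ surely, and $N_i(u)\ge t>m/2$.

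In the remaining case, Lemma 1(2) gives $U_i\ge1/h$. If $\Pr(R_i<h)=0$, then $R_i=h$ surely, and again $N_i(u)\ge t$.

Otherwise $h\ge2$, and Lemma 1(3) applies to $d_i$ with $r=h-1$ and some set $T$. Outside $T$ her rank is at least $h$. On each query of $T$ it is uniform on an interval of integers containing $h-1$ and $h$. Let $X$ count the queries in $T$ on which her rank exceeds $h$, and let $Y$ count the queries outside $T$ on which it equals $h$. Then

$$N_i(h)=t-X+Y,\qquad \pi:=\Pr(X=0)>0 .$$

For $r<h$ and a query in $T$, we have $\Pr(\text{rank}\le r)\le\frac rh\Pr(\text{rank}\le h)$. Hence $\Pr(R_i\le r)\le\pi(r/h)^t$. Keeping only the term $r=h$ of the second sum in (2), we get

$$0\le h(h+1)\Big(U_i-\frac1h\Big)\le\pi\big(S(h)-1\big)-\Pr(X>Y).$$

Lemmas 2 and 3 now give $e^{\mathbb EX-\mathbb EY}\le S(h)<\sqrt e$. Therefore $\mathbb EN_i(u)\ge\mathbb EN_i(h)>t-\frac12=m/2$. ∎

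This lemma will settle even $n$. For odd $n$ we also need to describe the prices that a weak player faces.

Let $n=2u+1<m$, fix a weak player $i$, and write $c^j=c_i^j(u)$. The following notions are relative to $i$.

- A document **reaches** $q_j$ if its emphasis on $q_j$ is at least $c^j$.
- A document, or its author, is **tight** if it reaches at least $t$ queries. By Lemma 1(3), it then matches the prices on a cheapest set, is zero elsewhere, and reaches exactly $t$ queries. Let $\kappa$ be the number of tight rivals.
- Let $\ell_j\ge u$ be the number of rivals who reach $q_j$. The query is **crowded** if $\ell_j>u$.

**Lemma 5.** *In this setting $C_i(u)=1$, and one of the following holds.*

1. *$\kappa=u$, and no query is crowded.*
2. *All prices equal $1/t$, and at least $t$ queries are not crowded.*
3. *$\kappa>u$, and there is a unique cheapest query $q_*$. All other queries have the same price $\gamma>1/t$ and are not crowded. The rivals who reach $q_*$ are exactly the tight ones. Every other rival reaches exactly $t-1$ queries.*

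*Proof.* Counting by rivals gives $\sum_j\ell_j\le2u(t-1)+\kappa$. As $um=2u(t-1)+u$,

$$0\le\sum_j(\ell_j-u)\le\kappa-u\le u. \tag{4}$$

In particular a tight rival exists, so $C_i(u)=1$. If $\kappa=u$, we are in case 1.

Let $\kappa>u$, and let $\gamma$ be the $t$-th smallest price. Tight documents have no emphasis above $\gamma$, and fewer than $u$ rivals are not tight. So no price exceeds $\gamma$. If all prices equal $\gamma$, then $\gamma=1/t$, and (4) leaves at least $m-u\ge t$ queries that are not crowded. This is case 2.

Otherwise $\gamma>1/t$. A query of price below $\gamma$ belongs to every cheapest set, so all tight rivals reach it. It contributes at least $\kappa-u>0$ to the sum in (4). Hence it is unique, no other rival reaches it, no other query is crowded, and the count by rivals is an equality. This is case 3. ∎

Call a player a **contender** if $\Pr(R\le u)>0$ for her. A contender is tight relative to every weak player, because a document that can have rank at most $u$ on a query reaches that query. By Lemma 4, in an equilibrium with $p>1/2$ every strong player is a contender.

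**Lemma 6.** *Let $n=2u+1<m$ and $p>1/2$. In an equilibrium, every player is a contender.*

*Proof.* Suppose that $i$ is not a contender. Then she is weak, and $U_i\le1/h$, where $h=u+1$. Apply Lemma 5 to her.

In cases 1 and 2, she can match the prices on a cheapest set with no crowded query. On each of its queries, her rank is then at most $h$ surely and at most $u$ with positive probability. Her utility exceeds $1/h$, a contradiction.

In case 3, $d_i$ has at most $t-1$ emphases of at least $\gamma$. Choose a set $A$ of $t-1$ queries other than $q_*$ that contains every $q_j\ne q_*$ with $d_i^j\ge\gamma$. We claim that every rival $k$ who is not tight reaches exactly the queries of $A$.

Indeed, $k$ is not a contender, so she is weak. Among her $2u$ rivals, $\kappa>u$ have emphasis at most $c^j$ on every $q_j$. Hence $c_k^j(u)\le c^j$ for all $j$. Every query belongs to a set of $t$ queries with $\sum c^j=1$, so $C_k(u)\ge1$ forces $c_k^j(u)=c^j$ for all $j$. If $k$ reaches $q_j$, then $q_j\ne q_*$, and only $u-1$ other rivals of $i$ reach it. So $c_k^j(u)=\gamma$ requires $d_i^j\ge\gamma$, and $q_j\in A$. Since $k$ reaches $t-1$ queries, the claim follows.

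Thus exactly $u$ rivals have positive emphasis on each query in $A$, and only tight rivals reach queries outside $A$. Let $i$ match the prices on the $t$ queries outside $A$, at total cost $1$. Her rank is then uniform on

- $\{1,\dots,\kappa+1\}$ for $q_*$,
- $\{1,\dots,h\}$ for the other $t-1$ queries outside $A$,
- $\{u+1,\dots,u+h\}$ for the queries in $A$.

For $1\le r<h$ and $1\le v\le h$, it follows that

$$\Pr(R_i\le r)=\frac h{\kappa+1}\Big(\frac rh\Big)^t,\qquad \Pr(R_i>u+v)\le\frac{\kappa-u}{\kappa+1}\Big(\frac{h-v}h\Big)^{t-1}.$$

Substitute these in (2). Use $\frac{h(h+1)}{r(r+1)}\ge\frac hr$ in the first sum and $\frac{h(h+1)}{r(r+1)}\le1$ in the second. Her new utility $U_i'$ satisfies

$$h(h+1)\Big(U_i'-\frac1h\Big)\ge\frac{h-(\kappa-u)}{\kappa+1}\sum_{r=1}^{h-1}\Big(\frac rh\Big)^{t-1}>0,$$

since $\kappa-u\le u<h$. This is again a contradiction. ∎

**Theorem 4.** *If $n<m$ and $p>1/2$, then the median game has no equilibrium under the random rule.*

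*Proof.* Suppose that there is an equilibrium. If all players were strong, Lemma 4 would give $\sum_i\mathbb EN_i(u)>nm/2\ge um$, contrary to (1). So some player $i$ is weak.

If $n=2u$, then Lemma 1(1) and $u<t$ give $C_i(u)\le\frac{t(2u-1)}{u(2t-1)}<1$, a contradiction.

Let $n=2u+1$, so that $u+1<t$. By Lemma 6, all $n$ documents are tight relative to $i$. Thus $\kappa=2u$, and case 2 or case 3 of Lemma 5 holds.

*Case 3.* All $n$ documents tie on $q_*$. Take a query $q_j\ne q_*$ with $d_i^j=0$. Exactly $u$ players have positive emphasis on it; let $k$ be one of them. Her price for $q_j$ is zero, and her other prices are at most those of $i$. So $k$ is strong.

However, her rank on $q_*$ is at most $u$ with probability only $u/n<1/2$. On the $t-1$ queries that she does not reach, it always exceeds $u$. Hence $\mathbb EN_k(u)<t-\frac12=m/2$, contrary to Lemma 4.

*Case 2.* Every player occupies $t$ queries with $w=1/t$, and every load is at least $u$. Since $u+1<t$, we have $nt<(u+1)m$. So some query has load exactly $u$. Its $u$ occupants face price zero on it and at most $1/t$ elsewhere, so they are strong.

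Let $k$ be any weak player. All her prices equal $1/t$. By Lemma 5, some $t$ queries are each occupied by exactly $u$ of her rivals. Occupying these would give her $\Pr(R_k\le r)=\big(\frac r{u+1}\big)^t$ for $r\le u+1$.

At present, for $r\le u$, this probability is the product of $r/\text{load}$ over her queries, whose loads are at least $u+1$. She cannot gain by moving, so all these loads equal $u+1$. Therefore $\mathbb EN_k(u)=\frac{tu}{u+1}$.

This value is below $m/2$, so by Lemma 4 it is a lower bound for every player. Applying Lemma 4 to the $u$ strong occupants, and this bound to the other $u+1$ players, we obtain from (1)

$$um\ge u\cdot\frac m2+(u+1)\cdot\frac{tu}{u+1}=u\Big(\frac m2+t\Big)>um,$$

a contradiction. ∎

Theorems 3 and 4 together give the characterization.

**Corollary 2.** *For odd $m\ge3$ and $p>1/2$, the median game has an equilibrium under the random rule iff $n\ge m$.*

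**Remark.** This threshold depends on the reward. Suppose that a player gets $1$ if $R=1$, and an amount in $[0,\varepsilon]$, depending on $R$, otherwise. For $n\ge4$ and $p\ge1/t$, all loads in the cyclic assignment are at least $2$. Each player occupies $t$ queries with the fewest rival occupants. A deviation that does not occupy $t$ queries never yields $R=1$. Each of the finitely many other deviations either lowers $\Pr(R=1)$ or leaves the distribution of $R$ unchanged. So for small $\varepsilon=\varepsilon(n,m)$, the cyclic assignment is an equilibrium even when $4\le n<m$.

## 4 Ranking Competitions

Each game in the competitions of [1] had five participants and three queries. With the number of wins as utility, this format has an equilibrium for every peak [1].

With the median reward the format is critical, with $h=3$ and $K=2$. Under the priority rule, it has an equilibrium iff $p\le1/2$. For a larger peak, under any deterministic rule and at any corpus, some player has median rank at least $4$ and can obtain median rank at most $3$. She gains at least $1/12$ by doing so, and best response dynamics can never stop.

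Each of the following changes restores an equilibrium for $p>1/2$:

- having four or six players, under the priority rule;
- adding the static document $(0,\frac12,\frac12)$ with lowest priority;
- using the random rule.

These are statements about the model. The rankers in the competitions were not single peaked, and some participants were bots, so we do not claim to explain the observed behavior.

## 5 Conclusions

We analyzed the multiple-queries ranking game under the reward that was paid in its experiments. For an odd number $m\ge3$ of queries and a peak above $1/2$, independent uniform tie-breaking admits a pure equilibrium exactly when $n\ge m$. A fixed order admits one exactly when $n\bmod m$ is zero or odd. Neither rule is always the more stable: three publishers with five queries have an equilibrium only under the fixed order, and five publishers with three queries only under the random rule.

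Some smaller peaks remain open. For the priority rule, these are the critical games with $1/t<p\le1/K$. For the random rule in the median game, they are $p\le1/2$ when $n<m$, and $p<1/t$ when $n\ge m$.

## Appendix A: Two Inequalities

### A.1 Proof of Lemma 2

Let $\sigma_r$ be the $r$-th term of $S(h)$, so that $\sigma_h=1$ and $\sigma_r\ge(r/h)^{t-1}$. As $t\ge2$, the function $x^{t-1}$ is convex. The trapezoid rule therefore gives $\sum_{r=1}^h(r/h)^{t-1}\ge h/t+1/2$.

Now let $h<t$. Since $S(1)=1$, we may assume that $h\ge2$. For $2\le r\le h$,

$$\frac{\sigma_{r-1}}{\sigma_r}=\Big(1+\frac1r\Big)\Big(1-\frac1r\Big)^{t-1}.$$

If $r<h$, then $t-1\ge r+1$, and this ratio is at most $(1-r^{-2})(1-1/r)^r<1/e$. If $r=h$, put $x=1/h$. The logarithm of the ratio is then at most

$$\begin{aligned}\ln(1+x)+\frac{\ln(1-x)}x&\le\Big(x-\frac{x^2}2+\frac{x^3}3\Big)-\Big(1+\frac x2+\frac{x^2}3+\frac{x^3}4\Big)\\&\le-1+\frac x2-\frac{3x^2}4\le-\frac{11}{12}.\end{aligned}$$

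Summing the geometric bound gives

$$S(h)\le1+\frac{e^{-11/12}}{1-e^{-1}}<1.64<\sqrt e. \qquad ∎$$

### A.2 Proof of Lemma 3

Let $\mu=\mathbb EX$, and note that $\Pr(X=0)\le e^{-\mu}$. We first show, by induction on the number of summands, that every integer $y\ge0$ satisfies

$$\Pr(X>y)\ge e^{-y}-e^{-\mu}. \tag{5}$$

This is clear if $y=0$ or $\mu\le y$, which covers the empty sum. Otherwise, condition on the last summand, and let $x$ be its mean. The induction hypothesis gives

$$\begin{aligned}\Pr(X>y)&\ge(1-x)e^{-y}+xe^{1-y}-e^{x-\mu}\\&=e^{-y}-e^{-\mu}+\big[(e-1)x\,e^{-y}-(e^x-1)e^{-\mu}\big].\end{aligned}$$

The bracket is nonnegative, because $e^x-1\le(e-1)x$ on $[0,1]$ and $\mu>y$. This proves (5).

The lemma is trivial if $\mu\le\mathbb EY$. Otherwise, (5), independence and Jensen's inequality give

$$\Pr(X>Y)\ge e^{-\mathbb EY}-e^{-\mu}=\big(e^{\mu-\mathbb EY}-1\big)e^{-\mu}\ge\big(e^{\mu-\mathbb EY}-1\big)\Pr(X=0). \qquad ∎$$
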